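# Optimal Prefix Free Codes, Instance by Instance, in the Linear Decision Tree Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every multiset $W$ of $n$ positive weights, we determine up to a constant factor the cost of computing an optimal binary prefix free code in the linear decision tree model, with tests of arbitrary arity and coefficients. Among the trees correct on all inputs, the best one for $W$ costs $\Theta(n(1+\mathcal H(W)))$, on the worst ordering of $W$ as well as on a random one. Here $\mathcal H(W)$ is the least Shannon entropy of a partial sorting that certifies the optimal cost. This tree depends on $W$, and it has to: for infinitely many $n$, every deterministic tree exceeds this cost on some input by a factor within $\Omega((\lg\lg n/\lg\lg\lg n)^{1/3})$. A single deterministic algorithm does attain the bound once the Shannon entropy is replaced by the Rényi entropy of order $1/4$. It meets the known bounds in terms of alternation and of the number of code lengths, and takes linear time on some instances where both are of order $n\lg n$.

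**Keywords:** Huffman, Instance Optimality, Linear Decision Tree, Multiple Selection, Optimal Prefix Free Codes.

## 1 Introduction

For $n\ge2$ messages, a *code* is a vector $\ell$ of $n$ positive integer lengths with $\sum_i2^{-\ell_i}=1$. Given a vector $X$ of positive weights, an *optimal prefix free code* minimizes $\langle\ell,X\rangle$. We denote the minimum by $\mathrm{huff}(X)$.

The classical algorithms for this problem compare sums of weights, so they are *linear decision trees*. Such a tree branches on the sign ($<$, $=$ or $>$) of affine functions of the input, called *tests*, and outputs a code at each leaf. It is *correct* if that code is optimal for every positive input reaching the leaf. The *cost* of a run is its number of tests, plus $n$ for writing the output.

Following Afshani, Barbay and Chan [1], let $\mathrm{OPT}(W)$ be the minimum, over correct trees, of the maximum cost over the $n!$ orderings of the multiset $W$. Define $\mathrm{OPT}^{\rm avg}(W)$ in the same way with the average cost. An algorithm is *instance optimal* if it costs $O(\mathrm{OPT}(W))$ on every ordering of every $W$.

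### 1.1 Previous works

Huffman's algorithm [11] runs in time within $O(n\lg n)$. Several kinds of instances are known to be easier.

- Sorted weights need only time within $O(n)$ (van Leeuwen [15]).
- Sorted weights given as $r$ runs of equal values need only time within $O(r(1+\lg(n/r)))$, the output being the number of messages of each length (Moffat and Turpin [16]).
- For unsorted weights, Belal and Elmasry [5] state a bound within $O(nk)$, where $k$ is the number of distinct code lengths.
- Barbay [2] gives a bound within $O(n(1+\lg\alpha))$ by sorting only partially. The *alternation* $\alpha$ counts the runs of leaves in the order in which van Leeuwen's algorithm consumes the nodes. He shows that the bound is optimal in the worst case over instances with given $n$ and $\alpha$.

| Reference | Bound for unsorted weights | Note |
|---|---|---|
| [11] | $O(n\lg n)$ | one algorithm |
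| [5] | $O(nk)$ | one algorithm |
| [2] | $O(n(1+\lg\alpha))$ | one algorithm |
| Theorem 2 | $O(n(1+\mathcal R(W)))$ | one algorithm, implies the three above |
| Theorem 1 | $\Theta(n(1+\mathcal H(W)))$ | best linear decision tree for each $W$ |

### 1.2 Contributions

Optimality for a parameter says little about an individual instance, since another parameter or another technique may do better on it. *How much sorting does a given multiset of weights require, and can other linear tests replace that sorting?*

Call a partition of the ranks into intervals a *certificate* if the optimal cost is unchanged when the weights of each interval are pushed to its two extreme values, keeping their sum. Let $\mathcal H(W)$ be the least Shannon entropy of a certificate, and $\mathcal R(W)$ the least Rényi entropy of order $1/4$ (Definitions 1 and 2). Our main result is that partial sorting is optimal on every instance.

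**Theorem 1.** *For every multiset $W$ of $n\ge2$ positive reals, both $\mathrm{OPT}(W)$ and $\mathrm{OPT}^{\rm avg}(W)$ are within $\Theta(n(1+\mathcal H(W)))$, with absolute constants.*

*Proof.* The upper bound is Lemma 5. For the lower bound, any tree decides at least half of the orderings within twice its average cost, so Lemma 8 applies. ∎

The tree of Lemma 5 is built for $W$. The next two results concern what can be done without knowing $W$. Time is measured with unit cost arithmetic.

**Theorem 2.** *One deterministic algorithm, using only linear tests, computes an optimal code for any unsorted positive weights $W$ in time within $O(n(1+\mathcal R(W)))$. Moreover, $\mathcal R(W)\in O(\min\{k,1+\lg\alpha\})$.*

*Proof.* Combine Lemmas 2, 4 and 6. ∎

**Theorem 3.** *For infinitely many $n$, every correct deterministic linear decision tree on $n$ weights costs*
$$\Omega\big((\lg\lg n/\lg\lg\lg n)^{1/3}\big)\cdot\mathrm{OPT}(W)$$
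*on some ordering of some multiset $W$. Hence no deterministic algorithm in this model is instance optimal.*

*Proof.* This is Lemma 13. ∎

Section 2 describes certificates and the algorithm. Section 3 contains the analysis, and Section 4 discusses related techniques and open questions.

## 2 Solution

### 2.1 General Intuition

Let $w_1\le\dots\le w_n$ be the weights of $W$. Write $S_Y(c)$ for the sum of the $c$ smallest entries of a vector $Y$, and let $S=S_W$. These functions are convex in $c$. The *cuts* of a code are the numbers $c_d=|\{i:\ell_i\ge d\}|$ for $d\ge1$. Longer lengths go to smaller weights, so
$$\mathrm{huff}(Y)=\min_\ell\sum_{d\ge1}S_Y(c_d).\tag{1}$$

Let $\Pi$ be a partition of the ranks into *blocks* $(p..q]=\{p+1,\dots,q\}$. An array is *sorted along* $\Pi$ if the blocks appear in order, each with the copies of its minimum first and the copies of its maximum last. If we know only the minimum, maximum and sum of each block, we cannot exclude the following instance.

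**Definition 1.** The *collapse* $W_\Pi$ replaces the weights of each block $(p..q]$ by copies of $a=w_{p+1}$, copies of $b=w_q$, and at most one value in between, preserving their number and sum. The partition $\Pi$ is a *certificate* if $\mathrm{huff}(W_\Pi)=\mathrm{huff}(W)$.

*Example.* With a single block, $(4,5,6,7)$ collapses to $(4,4,7,7)$. Both cost $44$, so one block is a certificate. It is not a certificate for $(3,5,5,7)$, which costs $40$ while $(3,3,7,7)$ costs $39$.

For $p\le c\le q$, the prefix sums of the collapse are
$$S_\Pi(c)=\max\{S(p)+(c-p)a,\ \ S(q)-(q-c)b\}.\tag{2}$$
Call $c$ *exact* if $S_\Pi(c)=S(c)$.

**Lemma 1.**

1. *$S_\Pi\le S$. A position $c\in[p..q]$ is exact if and only if $w_{p+1},\dots,w_c$ all equal $a$, or $w_{c+1},\dots,w_q$ all equal $b$.*
2. *Shrinking the block around $c$ does not decrease (2). In particular, refinements of certificates are certificates.*
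3. *For a certificate, all cuts of every optimal code of $W$ are exact.*

*Proof.* The first claim holds because the weights of the block lie in $[a,b]$. For the same reason, shrinking the block decreases neither term of (2). The third claim follows from $\mathrm{huff}(W_\Pi)\le\sum_dS_\Pi(c_d)\le\sum_dS(c_d)=\mathrm{huff}(W)$. ∎

In an array sorted along $\Pi$, the first $c$ entries sum to $S(c)$ whenever $c$ is exact.

### 2.2 Algorithm "Collapse-Solve-Split" (CSS)

The *dyadic blocks of depth $d$* are the intervals $(\lfloor in/2^d\rfloor..\lfloor(i+1)n/2^d\rfloor]$. The algorithm keeps its input sorted along a partition $\Pi$ into dyadic blocks, initially a single block. It repeats rounds of three phases.

**Collapse.** For each new block, compute its part of $W_\Pi$. Also compute its part of $\overline W_\Pi$, in which the weights strictly between $a$ and $b$ are replaced by their average. This takes time linear in the size of the block.

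**Solve.** Find a nonincreasing code that is optimal for $W_\Pi$ and, subject to this, cheapest for $\overline W_\Pi$. To do so, run the algorithm of [16] on the sorted vector $W_\Pi+\varepsilon\overline W_\Pi$, with $\varepsilon$ a symbolic infinitesimal. This vector has at most $5|\Pi|$ runs, so the time is within $O(|\Pi|\lg n)$.

**Split.** If all cuts of this code are exact, assign its lengths along the array and stop. Otherwise give one *charge* to each block containing an inexact cut. When a block $B$ has received $\lceil|B|^{1/4}\rceil$ charges, divide it into its two dyadic children by linear time selection.

If the total work reaches $n\lg n$, the algorithm abandons the rounds and runs Huffman's algorithm.

**Lemma 2.** *CSS returns an optimal code. It stops in any round where $\Pi$ is a certificate.*

*Proof.* When all cuts are exact, the output costs $\mathrm{huff}(W_\Pi)\le\mathrm{huff}(W)$, so it is optimal.

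The prefix sums $\overline S_\Pi$ of $\overline W_\Pi$ satisfy $S_\Pi\le S\le\overline S_\Pi$, with equalities at exact positions. Suppose $\Pi$ is a certificate. By Lemma 1, an optimal code of $W$ costs $\mathrm{huff}(W)$ on both $W_\Pi$ and $\overline W_\Pi$. So does the code chosen in the Solve phase, and therefore all its cuts are exact. ∎

## 3 Analysis

### 3.1 Certificate Entropies $\mathcal H(W)$ and $\mathcal R(W)$

**Definition 2.** Let
$$H(\Pi)=\sum_{B\in\Pi}\frac{|B|}n\lg\frac n{|B|},\qquad R(\Pi)=\frac43\lg\sum_{B\in\Pi}\Big(\frac{|B|}n\Big)^{1/4}.$$
Then $\mathcal H(W)$ and $\mathcal R(W)$ are the minima of $H$ and $R$ over the certificates of $W$.

As usual, $H(\Pi)\le R(\Pi)\le\lg|\Pi|$. We need three standard exchange arguments.

**Lemma 3.** *In an optimal code tree:*

1. *a node is at least as heavy as any deeper node;*
2. *weights within a factor of two have lengths differing by at most two;*
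3. *among three weights of the same length, none exceeds the sum of the other two.*

*Proof.* The first claim is clear for a descendant, and follows by swapping subtrees otherwise. It implies that the grandparent of a leaf of weight $x$ weighs more than $2x$, which gives the second claim. For the third, compare the lengths $(l,l,l)$ with $(l+1,l+1,l-1)$. ∎

**Lemma 4.** *$W$ has a certificate with $O(\alpha^2)$ blocks. If some optimal code has $k$ distinct lengths, $W$ also has a certificate with $O(k3^k)$ blocks.*

*Proof.* The collapse is sorted and agrees with $S$ at the block boundaries. So it suffices to find few prefix sums that force the optimal cost of any sorted vector sharing them. We use the sibling property [10]: a code tree is optimal if its nodes can be listed by nondecreasing weight with siblings adjacent.

*Alternation.* List the $2n-1$ nodes in van Leeuwen's order. They form $2\alpha$ runs, alternately of leaves and of internal nodes. Let the first $m$ nodes contain $e(m)$ leaves and have total weight $F(m)$. Then
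$$F(m)=S(e(m))+F(\varphi(m)),\qquad\varphi(m)=2(m-e(m))<m\quad(m\ge1).$$
Mark each $m$ within distance one of the end of a run, and fix the prefix sums in the expansion of $F(m)$. On a run of internal nodes $e$ is constant. On a run of leaves $\varphi$ is constant, so a strictly decreasing orbit of $\varphi$ visits that run at most once. We have therefore fixed $O(\alpha^2)$ prefix sums.

Place any sorted vector with these prefix sums on the same tree. The cost $F(2n-2)$ is unchanged, and so are the weights on both sides of each run boundary. Runs of leaves are sorted, and runs of internal nodes are sorted by induction along the list. Hence the tree is still optimal.

*Code lengths.* Fix the code. Let $A_d$ be the sorted list formed by the weights of length $d$ and the sums of consecutive disjoint pairs of $A_{d+1}$. By Lemma 3 and the sibling property, the code is optimal if and only if $\max A_{d+1}\le\min A_d$ for all $d$. If neither $d$ nor $d+1$ is a code length, this condition follows from the next one, because
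$$\max A_{d+1}\le2\max A_{d+2}\le2\min A_{d+1}\le\min A_d.$$

At most $2k$ conditions remain. Each involves three prefix sums $F_d(m)$ of the lists. If $d$ is not a code length, then $F_d(m)=F_{d+1}(2m)$. Otherwise $F_d(m)$ is the minimum of the convex function
$$x\mapsto S(c_{d+1}+x)-S(c_{d+1})+F_{d+1}(2(m-x)).$$
This minimum is forced by the values at a minimizer and its two neighbours. So $O(3^k)$ values of $S$ force each $F_d(m)$. Fixing $S$ at the cuts then forces the cost. ∎

*Example.* Take the weights $m+1,\dots,4m$, followed by $\lceil\lg m\rceil$ weights each exceeding the sum of all earlier ones. Then $\alpha\in\Theta(n)$ and $k\in\Theta(\lg n)$. By Lemmas 3 and 4, the first $3m$ weights have a certificate with $O(1)$ blocks. Adding the other weights as singletons shows that $\mathcal R\in O(1)$.

### 3.2 Upper Bounds

**Lemma 5.** $\mathrm{OPT}(W)\in O(n(1+\mathcal H(W)))$.

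*Proof.* Fix a certificate $\Pi$ of least entropy and a nonincreasing optimal code of $W$. Sort the input $X$ along $\Pi$, which takes time within $O(n(1+H(\Pi)))$ by multiple selection [9, 12]. Assign the fixed code along the array, and compute $\mathrm{huff}(X_\Pi)$ in linear time [15].

If the code costs $\mathrm{huff}(X_\Pi)$, output it: it is optimal since $\mathrm{huff}(X_\Pi)\le\mathrm{huff}(X)$. Otherwise run Huffman's algorithm. By Lemma 1, the first case occurs on every ordering of $W$. ∎

**Lemma 6.** *CSS runs in time within $O(n(1+\mathcal R(W)))$.*

*Proof.* Take a certificate minimizing $R$ and refine it at the cuts of an optimal code, obtaining $\Pi^*$. These cuts are exact, so by Lemmas 1 and 3 each block is divided into $O(1)$ parts. Hence $\mu=\sum_{B\in\Pi^*}(|B|/n)^{1/4}$ satisfies $\lg\mu\in O(1+\mathcal R(W))$.

*Number of rounds.* Call a dyadic block *straddling* if it is not contained in a block of $\Pi^*$. In a round that does not stop, Lemma 2 gives
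$$\sum_dS_\Pi(c_d)<\mathrm{huff}(W)\le\sum_dS_{\Pi^*}(c_d).$$
So $S_\Pi(c)<S_{\Pi^*}(c)$ at some cut. By Lemma 1, a straddling block is charged.

Let $g=n/2^d>1$. Each $B\in\Pi^*$ meets at most two straddling blocks of depth $d$, so there are $O(\sum_B\min\{1,|B|/g\})$ of them. Each receives $O(g^{1/4})$ charges. Summing over $d$, the number of rounds is within $O(\sum_B|B|^{1/4})=O(\mu n^{1/4})$.

*Cost of the splits.* Let $B=(p..q]\in\Pi^*$. Its weights share one length, so $w_{p+2},\dots,w_q$ are within a factor of two by Lemma 3. The same holds for the collapsed weights of the current blocks inside $(p+1..q]$. By Lemma 3 again, at most two of those blocks have a cut of the current code strictly inside. Thus each round charges at most three blocks contained in $B$.

At depth $d$, one charge pays for splitting $O(g^{3/4})$ ranks. Counting also the two straddling blocks, the number of ranks of $B$ lying in split blocks of depth $d$ is at most
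$$\min\{|B|,\ O(\mu n2^{-3d/4})\}.$$
Apply $\min\{x,y\}\le x^{1/4}y^{3/4}$ and sum over $B$. The split blocks of depth $d$ have total size at most $\min\{n,O(\mu^2n2^{-d/2})\}$. Splitting and collapsing therefore take time within $O(n(1+\lg\mu))$, and $|\Pi|\in O(\mu^2\sqrt n)$.

*Remaining work.* The rest of the rounds takes time within $O(\mu^3n^{3/4}\lg n)$, which is within $O(n)$ if $\mu\le n^{1/16}$. For larger $\mu$, the fallback bounds the time by $O(n\lg n)\subseteq O(n\lg\mu)$. ∎

### 3.3 Lower Bound

Fix $W$ and a correct tree that decides at least half of the orderings of $W$ within $T$ tests. We turn this tree into a certificate. The function $\mathrm{huff}$ is linear on the inputs reaching a leaf. From a typical ordering, we move within that leaf in two opposite directions, until many coordinates reach the ends of their blocks. The two points obtained act as a collapse.

We assume that $n$ exceeds an absolute constant, since otherwise singletons suffice.

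Let $\Delta_j=2j+2$ and $d_j=\Delta_1+\dots+\Delta_j$. Let $J$ be the largest index with $2^{d_J}\le\sqrt n$, so that $\lg n\in\Theta(J^2)$. The blocks of *stage* $j$ are the dyadic blocks of depth $d_j$. In this section, the children of a block are the blocks of the next stage inside it.

An ordering $X$ gives each coordinate $i$ a rank, hence a block of stage $j$. Let $a_{ij}\le b_{ij}$ be the extreme weights of that block, and put
$$\mathrm{Box}_j=\prod_i[a_{ij},b_{ij}],\qquad V_j=\{i:a_{ij}<b_{ij}\}.$$
A *chain* for $X$ is a sequence $E_1\supseteq\dots\supseteq E_J$ of sets of tests on the path of $X$ such that, for each $j$:

- the tests of $E_j$ have a common zero in $\mathrm{Box}_j$;
- their coefficient vectors, restricted to $V_j$, are linearly independent.

**Lemma 7.** *Let $\Phi=3T+4n+2$. There is an ordering, decided within $T$ tests, all of whose chains satisfy $\sum_jj|E_j|\le\Phi$.*

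*Proof.* Fix nested sets of tests $E_j$, of sizes $s_j$. Consider arbitrary assignments of coordinates to blocks. We claim that an assignment at stage $j-1$ has at most
$$\binom n{s_j}2^{s_j}2^{\Delta_j(n-s_j)}\tag{3}$$
extensions to stage $j$ that meet the two conditions on $E_j$.

To see this, fix a generic linear objective, and minimize it over the common zeros of $E_j$ in $\mathrm{Box}_j$. This linear program has an optimal basis $I\subseteq V_j$ of size $s_j$. Each coordinate outside $I$ lies at the end of its interval dictated by the sign of its reduced cost. The reduced costs are nonzero and depend only on $E_j$ and $I$.

Hence $I$ and the blocks of the other coordinates determine the minimizer. Each of its coordinates in $I$ lies in at most two nondegenerate intervals of stage $j$. This proves (3).

An assignment at stage $J$ comes from at most $(2n/2^{d_J})^n$ orderings, and $n!\ge(n/e)^n$. So the fraction of orderings for which the fixed sets form a chain is at most
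$$(2e)^n\prod_j\binom n{s_j}2^{(1-\Delta_j)s_j}.$$
There are at most $3^T$ leaves of depth at most $T$. Each has at most $2^T\prod_j2^{s_j}$ nested sequences of the given sizes. Summing over all sizes with $\sum_jjs_j>\Phi$ gives a fraction of at most
$$6^T(2e)^n\,2^{-\Phi}\prod_j(1+2^{-j})^n\le6^T(2e^2)^n2^{-\Phi}\le\tfrac14 .$$
This is less than the fraction of orderings decided within $T$ tests. ∎

**Lemma 8.** *If a correct tree decides at least half of the orderings of $W$ within $T$ tests, then $n\mathcal H(W)\in O(T+n)$.*

*Proof.* Take $X$ from Lemma 7, and let $\ell$ be the code at its leaf. Let $P$ be the polyhedron on which each test of its path either vanishes or has the same sign as at $X$. For positive $Y\in P$, the whole segment $[X,Y)$ reaches this leaf. By continuity, $\mathrm{huff}(Y)=\langle\ell,Y\rangle$.

*Step 1: moving in opposite directions.* Let $\rho_{ij}=\min\{X_i-a_{ij},\,b_{ij}-X_i\}$, which is nonincreasing in $j$. Call $i$ *low* at stage $j$ if $\rho_{ij}=X_i-a_{ij}$, and *high* otherwise.

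Each block of stage $j\in[1..J]$ gives two *balance equations* on a vector $z$. The first is $\sum z_i/\rho_{ij}=0$, summed over its low coordinates with $\rho_{ij}>0$. The second is the same equation over its high coordinates.

Start with $z^{J+1}=0$. For $j=J,\dots,1$, let $z^j$ be a vertex of the polytope of vectors $z$ such that:

- $X+z\in P$, $X-z\in P$, and $|z_i|\le\rho_{ij}$ for all $i$;
- for each sign, the tests of the path vanishing at $X\pm z^{j+1}$ vanish at $X\pm z$;
- the balance equations of all stages hold;
- the *memory equations* of the stages larger than $j$, defined below, hold.

This polytope is nonempty because it contains $z^{j+1}$.

Consider a block $B=(p..q]$ of stage $j$, with extreme weights $a,b$, and with $l$ low and $l'$ high coordinates. Let $f_B$ count its *free* coordinates, those with $|z^j_i|<\rho_{ij}$. By the balance equation, the numbers of low coordinates with $z_i^j=\rho_{ij}>0$ and with $z^j_i=-\rho_{ij}<0$ differ by at most $f_B$. The same holds for the high coordinates.

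Hence each of the two points $X\pm z^j$ has, within $B$, a set of $u$ coordinates equal to $a$ and a set of $v$ coordinates equal to $b$, where
$$u=\max\{0,\lceil l/2\rceil-f_B\},\qquad v=\max\{0,\lceil l'/2\rceil-f_B\}.$$
The four memory equations of $B$ state that the sum of $z$ over each of these four sets keeps its value at $z^j$. The *window* of $B$ is $(p+u..q-v]$. It has at most $|B|/2+2f_B$ ranks.

*Step 2: the two points act as a collapse.* Let $z=z^1$ and $\Sigma=\frac12(S_{X+z}+S_{X-z})$. This function is convex. Summing the coordinates of rank at most $c$ in both points shows that $\Sigma(c)\le S(c)$. Both points are positive and lie in $P$, so the cuts of every code satisfy
$$\sum_d\Sigma(c_d)\ge\tfrac12\big(\mathrm{huff}(X+z)+\mathrm{huff}(X-z)\big)=\langle\ell,X\rangle=\mathrm{huff}(W).\tag{4}$$

Take a block $B$ of any stage. In each point, sum the coordinates of rank at most $p$ together with its $u$ remembered coordinates. This gives $\Sigma(p+u)\le S(p)+ua$. Removing the $v$ remembered coordinates from those of rank at most $q$ gives $\Sigma(q-v)\le S(q)-vb$. By convexity,
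$$\Sigma(c)\le\max\{S(p)+(c-p)a,\ S(q)-(q-c)b\}\quad\text{for }c\in B\text{ outside its window}.\tag{5}$$

*Step 3: the certificate.* Declare all blocks of stage $1$ *active*. A child of an active block is active if it meets the window of its parent. Let $\Pi$ consist of the inactive children of active blocks of stages below $J$, together with singletons for all ranks in active blocks of stage $J$.

At a boundary of $\Pi$ we have $\Sigma\le S=S_\Pi$. Any other position lies in an inactive child, where (5) and Lemma 1 give $\Sigma\le S_\Pi$. By (1) and (4), $\Pi$ is a certificate.

*Step 4: its entropy.* Fix a sign. For $j=J,\dots,1$, extend $E^\pm_{j+1}$, initially empty, to a maximal set $E_j^\pm$ of tests of the path that vanish at $X\pm z^j$ and are independent on $V_j$. This is possible because both $V_j$ and the set of vanishing tests grow as $j$ decreases. We obtain two chains. So $s_j=|E_j^+|+|E_j^-|$ is nonincreasing and $\sum_jjs_j\le2\Phi$, which also gives $j^2s_j\le4\Phi$.

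Let $f_j$ be the number of free coordinates at stage $j$; they all lie in $V_j$. There are at most $12\sqrt n$ balance and memory equations. If $f_j>s_j+12\sqrt n$, some nonzero direction supported on the free coordinates would preserve every tight constraint, and $z^j$ would not be a vertex. So $f_j\le s_j+12\sqrt n$, and
$$\sum_jjf_j\in O(\Phi),\qquad\max_jj^2f_j\in O(\Phi).$$

Let $m_j$ be the total size of the active blocks of stage $j$. The active children of $B$ are covered by its window and two more children, each of size at most $|B|/8$. Thus $m_{j+1}\le\frac34m_j+2f_j$, and
$$m_j\le(3/4)^{j-1}n+2\sum_{i<j}(3/4)^{j-1-i}f_i.$$
Since $j\le i(j-i+1)$, both $\sum_jjm_j$ and $J^2m_J$ are within $O(\Phi)$. Finally, a rank in a block of stage $j$ contributes at most $d_j+1$ to $nH(\Pi)$. Therefore
$$nH(\Pi)\le5n+\sum_{j<J}m_j\Delta_{j+1}+m_J\lg n\in O(T+n).\qquad∎$$

### 3.4 No Deterministic Tree Is Instance Optimal

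We build a hard instance containing $K$ groups of weights. After a perturbation of any one group, sorting that group becomes a cheap substitute for the hard work. A fast tree cannot inspect all $K$ groups.

We use the coin collector's problem of Larmore and Hirschberg [14]. A *coin* has a *width* $u\in\{1,2,4,\dots\}$ and a *price* $\delta\ge0$, and it costs $u\delta$. The goal is a cheapest selection of coins of total width exactly $L$.

**Lemma 9.** *Fix the widths, of total $U$, an attainable target $L$, and an upper bound on prices. Represent each coin by the weight $u(1+\varepsilon\delta)$. There are $O(1+\lg U)$ padding weights such that the following holds for all small enough $\varepsilon>0$. A partition whose non-singleton blocks each consist of coins of one width is a certificate if and only if collapsing the prices preserves the cost of a cheapest selection.*

*Proof.* Take the least $h$ with $2^h>2U$. Add a padding weight $3u/4$ for each power of two $u$ in the binary expansion of $2^h-2U+L$. For any code and any weights $x_i$, the cost plus $2^h$ equals $\sum_i(x_i\ell_i+2^{h-\ell_i})$.

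At $\varepsilon=0$, the term of a coin is minimal exactly when $2^{h-\ell_i}$ is $u$ ("selected") or $2u$. The term of a padding weight is minimal exactly when $2^{h-\ell_i}=u$. Such choices form a code exactly when the selected width is $L$.

There are finitely many codes, so for small $\varepsilon$ every optimal code is of this form. Its cost is a constant plus
$$\varepsilon\Big(\sum_{\rm coins}(h-1-\lg u)\,u\delta+\sum_{\rm selected}u\delta\Big).$$
Collapsing coins of equal width preserves the first sum. ∎

**Lemma 10.** *Let $0\le t_1\le\dots\le t_m$, let $\tau(j)=t_1+\dots+t_j$, and let $D$ be a power of two. There are at most $4m$ "gadget" coins of widths between $D$ and $4m^2D$, a multiple $L$ of $D$, and a number $C$ with the following property. For each $j\in[0..m]$, the cheapest selection of gadget coins of width $L-jD$ costs $C-\tau(j)$.*

*Proof.* Repeat $t_m$ until $m+1$ is a power of two, which at most doubles $m$. We use induction, starting from no coins and $L=C=0$ when $m=0$.

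Take $m$ coins of width $D$ and costs $t_1,\dots,t_m$. Add the gadget, with parameters $L'$ and $C'$, for the width $4D$ and the sequence $t'_i=t_{2i-1}+2t_{2i}+t_{2i+1}$, where $1\le i\le(m-1)/2$. Set $L=L'+D$ and $C=C'+t_1$.

A selection of width $L-jD$ uses $x$ coins of width $D$, where $x+j=4i+1$ and $0\le i\le(m-1)/2$. The cheapest one with this $x$ costs
$$C+\tau(x)-\tau(2i)-\tau(2i+1).$$
By convexity of $\tau$ this is at least $C-\tau(j)$, with equality when $\{x,j\}=\{2i,2i+1\}$. ∎

**The instance $W_0$.** Let $\beta$ be a large power of two and $K=\beta^3$. Take a rooted tree with levels $0,\dots,K+1$. It has $Q_0=1$ root and $Q_i=2^{K^i}$ nodes at level $i\ge1$, and each node of level $i-1$ has $q_i=Q_i/Q_{i-1}$ children. Put
$$N=Q_{K+1}^2,\qquad u_i=N^{i-1},\qquad n_i=N/K^i\ \ (i\le K),\qquad n_{K+1}=\beta N/K^{K+1}.$$

Each node of level $i\ge1$ owns a *cluster* of $n_i/Q_i\ge2$ coins of width $u_i$. The clusters of all the children of a node form a *family*. Let $D$ be the total width of a leaf cluster. A node of level at most $K$ whose cluster has total width $y$ also owns *fillers* of widths $y,2y,\dots,D/2$. Thus each non-root node owns a total width of $D$. For $i\le K$,
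$$\text{the clusters of levels at most }i\text{ have total width at most }u_{i+1}/4\le D/4.\tag{6}$$

Number the entries and exits of a depth-first traversal consecutively. Let $\eta_v=M^{\mathrm{in}(v)}$ and $\theta_v=M^{\mathrm{out}(v)}$, where $M$ is sufficiently large in terms of $\beta$. Set $b(\text{root})=0$. For a child $v$ of $p$, set $b(v)=b(p)+\theta_v$, and give all coins of $v$ the price $b(p)+\eta_v$. The *ideal price* of $v$ is $b(p)+\eta_v/2$.

Prices and ideal prices both increase along the preorder $v_1,\dots,v_m$ of the non-root nodes. Apply Lemma 10 with $t_j$ equal to $D$ times the ideal price of $v_j$. Then apply Lemma 9 to all the coins. The result is $W_0$.

Fillers, gadget coins and padding weights are *auxiliary*. There are $O(K\sqrt N\lg N)$ of them, so $W_0$ has $n\in\Theta(N/K)$ weights, independently of $M$. It follows that
$$\beta\in\Theta\big((\lg\lg n/\lg\lg\lg n)^{1/3}\big).$$
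Each family is consecutive in sorted order, because all other coins in its price range are wider.

Call prices of the tree's coins *safe* if, for every $j$, every selection of those coins of width $jD$ costs at least $\tau(j)$. By Lemma 10, the cheapest selection of width $L$ among all coins costs at most $C$, with equality exactly when the prices are safe. The prices of $W_0$ are safe, since they increase in preorder and exceed the ideal prices.

**Lemma 11.** $n\mathcal H(W_0)\in\Omega(\beta N)$.

*Proof.* Suppose a block of a certificate contains the clusters of four consecutive sibling leaves $v_{j-1},\dots,v_{j+2}$, of $g$ coins each. Refine the certificate so that they form its only non-singleton block.

For large $M$, the collapse leaves at least $3g-1\ge2g$ coins at the price of $v_{j-1}$. Select $2g$ of them and all coins of $v_1,\dots,v_{j-2}$. This selection has width $jD$ and costs $\tau(j)-(\frac12-o(1))D\eta_{v_j}$ as $M\to\infty$. The collapsed prices are not safe, contradicting Lemma 9.

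So every block meets at most eight leaf clusters. By concavity of the entropy, $nH(\Pi)\ge n_{K+1}\lg(Q_{K+1}/8)\in\Omega(\beta N)$. ∎

Let $\mathfrak S$ be the group that permutes prices within each family of level at most $K$. For a nonempty $\Gamma\subseteq\mathfrak S$, let $W_\Gamma$ be the coordinatewise average of the images of $W_0$ under $\Gamma$.

For a node $v$ of level at most $K$, consider the set of cluster coins that receive the price of $v$ or of an earlier sibling. Call $v$ *loose* if this set varies over $\Gamma$. Let $\phi_i$ be the fraction of the nodes of level $i$ that are not loose.

**Lemma 12.** *For every $i\in[1..K]$, $\ n\mathcal H(W_\Gamma)\in O(N+\phi_i\beta N)$.*

*Proof.* *The partition.* In $W_\Gamma$, redefine the owner of a cluster coin as the last node $w$ whose price it receives under some element of $\Gamma$. If $p$ is the parent of $w$, the price of the coin lies in $[b(p)+\eta_w/n!,\ b(p)+\eta_w]$. So each family is sorted by owner.

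Owners only move later in preorder. Hence $v_1,\dots,v_j$ own a width of at most $jD$, and of at most $jD-u_i$ if $v_j$ is a loose node of level $i$.

Let $\Pi$ have the auxiliary weights as singletons. *Split* the following families into one block per owner: those of level $i$, and the leaf families whose ancestor of level $i$ is not loose. Every other family is one block.

We bound $nH(\Pi)$ by revealing a weight's block in three steps. The singletons and the identification of levels contribute $o(N)+\sum_an_a\lg(n/n_a)\in O(N)$. The identification of families contributes $\sum_an_a\lg Q_{a-1}\in O(N)$. Splitting adds at most
$$n_i\lg Q_i+\phi_in_{K+1}\lg Q_{K+1}=N+\phi_i\beta N.$$

*Floors.* After the collapse, a coin owned by a child $w$ of $p$ has a price at least its *floor*, defined as:

- $b(p)$ in an unsplit family;
- $b(p)+\eta_w/n!$ in a family of level $i$;
- $b(p)+\eta_w$ otherwise.

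The floors also bound the prices before the collapse. By Lemma 9, it suffices to prove that they are safe.

Fix a selection of width $jD$ with $j\ge1$. Let $G(\lambda)$ be the selected width with floor above $\lambda$, minus $D$ times the number of nodes among $v_1,\dots,v_j$ with ideal price above $\lambda$. We must show that $\int_0^\infty G\ge0$.

For the rest of this proof, asymptotic notation refers to $M\to\infty$ with $\beta$ fixed. In particular $|G|\in O(1)$. There are finitely many cases, so one value of $M$ serves for all of them.

Let $p_0,\dots,p_h=v_j$ be the path from the root. Write $b_a=b(p_a)$, $\theta_a=\theta_{p_a}$ and $\eta=\eta_{v_j}$. For $1\le a<h$, both $\theta_{a+1}$ and $\eta$ are within $o(\theta_a)$, and $\eta_{p_a}\in o(\eta)$. So the intervals
$$\Lambda_a=[\,b_{a-1}+\eta_{p_a},\ b_a),\qquad1\le a<h,$$
cover $[0,b_{h-1})$ except for a set of measure $o(\eta)$. Above $b_{h-1}+\eta/2$, the negative term of $G$ vanishes.

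*The value of $G$ on $\Lambda_a$.* Each coin of the tree is of one of three kinds.

- A *cheap* coin has floor at most $b_{a-1}+\eta_{p_a}$. It is owned by a node up to $p_a$ in preorder, or lies in an unsplit family of level at most $a$.
- An *inner* coin is owned by a proper descendant of $p_a$. Its floor is at least $b_a$, and $u_{a+1}$ divides its width.
- A *dear* coin has floor at least $b_a+\omega(\theta_a)$.

To check this, take an owner $w$ after the subtree of $p_a$. Let $p_c$, with $c<a$, be their lowest common ancestor. Either the coin lies in the unsplit family of the children of $p_c$ and is cheap, or its floor is at least $b_c+M\theta_{c+1}/n!$. In the second case it is dear, since $b_a=b_c+O(\theta_{c+1})$.

Let $p_a=v_{j_a}$. On $\Lambda_a$, the function $G$ is a constant $G_a$, equal to $j_aD$ minus the selected cheap width. By (6), $G_a\ge-u_{a+1}/4$. Two facts follow.

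- If no dear coin is selected, then $u_{a+1}$ divides $G_a$, so $G_a\ge0$.
- If $a=i$ and $p_i$ is loose, then $G_i\ge u_i-u_i/4>0$, because the families of level $i$ are split.

*First case.* Suppose that for some $a<h$ a dear coin is selected or $G_a>0$, and take the least such $a$. Then $G\ge0$ on all earlier intervals. A dear coin contributes $\omega(\theta_a)$ to the integral, while the negative contributions are within $O(\theta_a)$. If $G_a>0$, then $\Lambda_a$ contributes $\Omega(\theta_a)$, while the negative contributions are within $o(\theta_a)$. Either way, the integral is positive.

*Second case.* Otherwise all $G_a$ are zero, and if $v_j$ is a leaf then its family is split. A coin with floor below $b_{h-1}+\eta$ is then owned by a node before $v_j$, or lies in a cluster of level at most $K$. By (6), such coins have total width at most $(j-1)D+D/4$.

Above $b_{h-1}$, the positive term of $G$ therefore integrates to at least $3D\eta/4$. The negative term integrates to $D\eta/2+o(\eta)$. So $\int_0^\infty G\ge D\eta/4-o(\eta)>0$. ∎

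**Lemma 13.** *For $n=|W_0|$, every correct tree costs $\Omega(\beta)\cdot\mathrm{OPT}(W)$ on some ordering of some $W$.*

*Proof.* Let $T$ be the largest number of tests made on an ordering of $W_0$. Lemma 12 with $|\Gamma|=1$ and Lemma 5 give $\mathrm{OPT}(W_0)\in O(\beta N)$. So we may assume that $T\le\beta^2N$.

By Lemmas 8 and 11, more than half of the orderings need $\Omega(\beta N)$ tests. Some leaf of such a depth therefore receives a fraction at least $3^{-T}/2$ of all orderings. It receives at least that fraction of some orbit of $\mathfrak S$, which gives a set $\Gamma$ with $|\Gamma|\ge3^{-T}|\mathfrak S|/2$.

The inputs reaching a leaf form a convex set. So an ordering of $W_\Gamma$ reaches this leaf too, and costs $\Omega(\beta N)$. It remains to show that $W_\Gamma$ is easy.

Consider a family of $q$ clusters of $g$ coins each, in which $r$ nodes are not loose. The last node is always one of them. These nodes divide the family into groups of $x_1,\dots,x_r$ clusters, whose positions are the same throughout $\Gamma$. The fraction of the family's permutations consistent with these positions is
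$$\frac{\prod_s(x_sg)!}{(qg)!}\le e^{qg}\prod_s(x_s/q)^{x_sg}\le e^{qg}q^{-g(r-1)}.$$
The last step holds because $x\lg(q/x)\ge\lg q$ for $1\le x\le q/2$, and at most one $x_s$ exceeds $q/2$.

Multiply over all families of level at most $K$, and use $n_i\lg q_i\ge N/2$. This gives
$$\frac N2\sum_{i=1}^K\Big(\phi_i-\frac1{q_i}\Big)\le T\lg3+1+n\lg e.$$
Hence some $\phi_i$ is within $O(\beta^2/K)=O(1/\beta)$. By Lemmas 12 and 5, $\mathrm{OPT}(W_\Gamma)\in O(N)$. ∎

## 4 Discussion

### 4.1 Relation to previous work on optimal prefix free codes

Barbay [2] proposed the alternation as a measure of the sorting that an instance requires. For linear tests, Theorem 1 identifies that quantity as $\mathcal H(W)$. The example of Section 3.1 shows that the alternation bound can overestimate the cost by a factor of order $\lg n$.

He also asked for a running time governed by the entropy of the code lengths. The instance $W_0$ rules this out for linear decision trees. Its optimal code that selects no coin of the tree gives one length to all cluster coins of a level, so that entropy is within $O(1)$. Yet $\mathrm{OPT}(W_0)/n$ is unbounded. Belal and Elmasry [5] discuss an earlier worst-case lower bound in terms of $k$.

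### 4.2 Relation to other techniques

Measuring an instance by the least entropy of a certifying partition is due to Afshani, Barbay and Chan [1]. Their lower bounds concern tests with a constant number of arguments, which excludes the long sums of Huffman's algorithm. Cardinal, Dallant and Iacono [7] showed that linear queries preclude instance optimality for a geometric problem.

Lemma 7 descends from the face counting of Yao and Rivest [17]. Moving to a vertex so that few coordinates stay free is the method of Beck and Fiala [4]. CSS refines an optimistic model where its optimum is wrong, as do Kelley's cutting planes [13] and lazy shortest path search [8]. Its charges follow the covering argument of Bar-Yehuda and Even [3], and its splits use linear time selection [6].

### 4.3 Perspectives

Lemmas 7 and 8 use only that the feasible outputs form a finite set of nonnegative integer vectors closed under permutation. With certificates defined by the corresponding optimum, the lower bound therefore also holds for codes over larger alphabets and for codes of bounded length.

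Three questions remain open.

- Is there an instance optimal randomized algorithm? Theorem 3 concerns only deterministic trees on their worst ordering.
- What is the best ratio to $\mathrm{OPT}(W)$ for a deterministic algorithm? It lies between the bound of Theorem 3 and the trivial $O(\lg n)$.
- Does Theorem 1 extend to algebraic tests of higher degree? Our proof relies on the convexity of the leaves.

## References

1. P. Afshani, J. Barbay, T. M. Chan. Instance-optimal geometric algorithms. *J. ACM*, 2017. arXiv:1505.00184.
2. J. Barbay. Optimal prefix free codes with partial sorting. *CPM*, 2016. arXiv:1602.00023.
3. R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 1981.
4. J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
5. A. Belal, A. Elmasry. Optimal prefix codes with fewer distinct codeword lengths are faster to construct. arXiv:cs/0509015. Preliminary version in *STACS*, 2006.
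6. M. Blum, R. Floyd, V. Pratt, R. Rivest, R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 1973.
7. J. Cardinal, J. Dallant, J. Iacono. An instance-optimal algorithm for bichromatic rectangular visibility. arXiv:2106.05638, 2021.
8. C. Dellin, S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. *ICAPS*, 2016.
9. D. Dobkin, J. I. Munro. Optimal time minimal space selection algorithms. *J. ACM*, 1981.
10. R. Gallager. Variations on a theme by Huffman. *IEEE Trans. Inf. Theory*, 1978.
11. D. Huffman. A method for the construction of minimum-redundancy codes. *Proc. IRE*, 1952.
12. K. Kaligosi, K. Mehlhorn, J. I. Munro, P. Sanders. Towards optimal multiple selection. *ICALP*, 2005.
13. J. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 1960.
14. L. Larmore, D. Hirschberg. A fast algorithm for optimal length-limited Huffman codes. *J. ACM*, 1990.
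15. J. van Leeuwen. On the construction of Huffman trees. *ICALP*, 1976.
16. A. Moffat, A. Turpin. Efficient construction of minimum-redundancy codes for large alphabets. *IEEE Trans. Inf. Theory*, 1998.
17. A. Yao, R. Rivest. On the polyhedral decision problem. *SIAM J. Comput.*, 1980.
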